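# An Obstruction to Mesh-Independent Super-Linear Convergence in Operator Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether super-linear GMRES convergence survives when an operator and its preconditioner are discretized separately with locally supported bases. We consider scalar pseudo-differential operators with principal symbols $|\xi|^{\pm2s}$, $s\notin\mathbb Z$, on a smooth closed manifold. The answer is negative for every uniformly stable Petrov-Galerkin method whose bases, on one patch, are lattice translates of compactly supported functions with local dual functions. For odd order on curves, we require a Bubnov-Galerkin method. The worst-case rates of weighted and Euclidean GMRES then stay above a positive constant for at least $c\log(1/h)$ steps, even when the two operators are exact inverses. For Bubnov-Galerkin methods on arbitrary quasi-uniform meshes, we prove that the preconditioned matrix is not a uniformly compact perturbation of the identity. For positive definite Calderón pairs and uniform splines on curves, we find the exact asymptotic rate.

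## 1. Introduction

Operator preconditioning (OP) [2, 3, 4] pairs an operator $\mathsf A$ with an operator $\mathsf C$ of opposite mapping properties. Both are discretized, and two mass matrices link the results. In the Petrov-Galerkin (PG) framework of Escapil-Inchauspé and Jerez-Hanckes [1], one solves

$$
\mathbf P\mathbf A\mathbf u=\mathbf P\mathbf b,\qquad \mathbf P:=\mathbf M^{-1}\mathbf C\,\mathbf N^{-1},\tag{1}
$$

and may choose four discrete spaces. Bubnov-Galerkin (BG) methods use two. Uniform inf-sup conditions bound the spectral condition number of (1), also when $\mathbf C$ and $\mathbf A$ carry perturbations of relative sizes $\mu$ and $\nu$.

In the Calderón setting on a smooth boundary, more is true at the continuous level. The operator $\mathsf K:=\mathsf C\mathsf A-\mathsf I$ is compact, so GMRES converges super-linearly [5]. According to [1, Theorem 6 and Corollary 3(iv)], system (1) inherits this behavior uniformly in the mesh size $h$. However, a product of Galerkin matrices is not the Galerkin matrix of the product, and the argument in [1] omits the difference. This raises a question: *can the four spaces be chosen, with locally supported bases, so that the difference is harmless?*

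We show that they cannot, under the hypotheses listed in Table 1. These cover the standard boundary element spaces for Laplace and Helmholtz problems on uniformly refined meshes of smooth boundaries. In particular, the two statements of [1] just cited do not hold as written, and Proposition 1 gives a corrected bound. Our results do not affect the condition number estimates of [1].

| Result | Discrete spaces | Conclusion |
|---|---|---|
| Theorem 2 (main result) | PG, local bases, periodic on one patch; BG if $d=1$ and $2s$ is odd | Worst-case GMRES rate $\ge\rho>0$ for $k\le c\log\frac1{h+\mu+\nu}$ |
| Theorem 3 | BG, local spaces, any quasi-uniform mesh | For small $h,\mu,\nu$, all but a small fraction of the singular values of $\mathbf{PA}-\mathbf I$ stay away from zero |
| Theorem 4 | BG, uniform splines on a curve, $s=-\frac12$, positive definite operators | Exact asymptotic rate, $0.0410\ldots$ at lowest order |

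*Table 1. Overview. The operators have principal symbols $|\xi|^{\pm2s}$, $s\notin\mathbb Z$, on a smooth closed $d$-manifold, and the discretization is uniformly stable.*

Mesh-independent super-linear convergence is known for other constructions. Compact-equivalent preconditioning [6] inverts the Galerkin matrix of an operator of the same order, and circulant preconditioners give proper clusters on curves [7]. A negative result in the spirit of ours, for a different class of matrices, is that of Serra Capizzano and Tyrtyshnikov on multilevel circulants [8]. For OP itself, Nguyen, Cools and Le [10] recently proved mesh-independent upper bounds, building on Blechta [9].

The closest observation that we know of is in [11]. There, the Calderón product of a quadrature method on curves is diagonalized for model operators, and a cloud of eigenvalues is reported numerically, without a proof of its distribution. We know of no earlier lower bound for a general class of spaces, or on surfaces.

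Our tools include the classical Fourier analysis of spline methods [12] and of shift-invariant spaces [13]. The use of complex quasi-momenta to exclude constant eigenvalues goes back to Thomas [14]. The main new step is to use monodromy to modify each aliased frequency separately. On unstructured meshes we use instead the antilocality of the fractional Laplacian [15].

Section 2 states the problem, and Section 3 studies the lattice model. Section 4 proves the lower bound for GMRES. Sections 5 and 6 treat unstructured meshes and splines, and Section 7 lists what remains open.

## 2. Continuous and Discrete Problem Statements

Let $\Gamma$ be a smooth closed Riemannian manifold of dimension $d\ge1$, and set $\mathsf L:=(1-\Delta_\Gamma)^{1/2}$. The space $H^t=H^t(\Gamma)$ has the norm $\|u\|_t:=\|\mathsf L^tu\|_{L^2}$, and $\langle\cdot,\cdot\rangle$ extends the $L^2$ inner product. Fix $s\in\mathbb R$. In the notation of [1], we take $X=Y=H^s$, $V=W=H^{-s}$ and

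$$
\mathsf a(u,y)=\langle\mathsf Au,y\rangle,\quad \mathsf c(v,w)=\langle\mathsf Cv,w\rangle,\quad \mathsf n(v,y)=\langle v,y\rangle,\quad \mathsf m(u,w)=\langle u,w\rangle .
$$

The index $h$ ranges over a subset of $(0,1]$ accumulating at zero. Constants hidden in $\lesssim$ do not depend on $h$.

**Assumption 1.**

(i) $\mathsf A$ and $\mathsf C$ are classical pseudo-differential operators with principal symbols $|\xi|_x^{2s}$ and $|\xi|_x^{-2s}$.

(ii) The spaces $X_h,Y_h\subset H^s$ and $V_h,W_h\subset H^{-s}$ have the same finite dimension $N$. The discrete inf-sup constants $\gamma_{\mathsf A},\gamma_{\mathsf C},\gamma_{\mathsf N},\gamma_{\mathsf M}$ of the four forms are bounded below uniformly in $h$.

Thus $\mathsf K=\mathsf C\mathsf A-\mathsf I$ has order $-1$ and belongs to every Carleman class of index greater than $d$. The main example has $s=-\frac12$, with $\mathsf A$ and $\mathsf C$ twice the single-layer and hypersingular operators, stabilized if necessary.

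Define projections $\mathsf Q_h:H^{-s}\to V_h$ and $\Pi_h:H^s\to X_h$ by

$$
\langle f-\mathsf Q_hf,y\rangle=0\quad\forall\,y\in Y_h,\qquad \langle g-\Pi_hg,w\rangle=0\quad\forall\,w\in W_h .
$$

Their norms are at most $\gamma_{\mathsf N}^{-1}$ and $\gamma_{\mathsf M}^{-1}$. The matrix $\mathbf{PA}$ represents the operator

$$
\mathsf T_h:=\Pi_h\mathsf C\,\mathsf Q_h\mathsf A:X_h\to X_h,\qquad\text{and}\qquad \|\mathsf T_h^{-1}\|\le(\gamma_{\mathsf A}\gamma_{\mathsf C})^{-1}.
$$

As in [1, Definition 1], we allow $\mathsf a$ and $\mathsf c$ to be perturbed on the discrete spaces by forms of norm at most $\nu\gamma_{\mathsf A}$ and $\mu\gamma_{\mathsf C}$, where $\mu,\nu\in[0,1)$. The resulting operator $\mathsf T_{h,\mu,\nu}$ satisfies

$$
\|\mathsf T_{h,\mu,\nu}-\mathsf T_h\|\lesssim\mu+\nu.\tag{2}
$$

The worst-case rate of weighted GMRES after $k$ steps is

$$
\Theta_k:=\max_{r_0\in X_h\setminus\{0\}}\ \min_{\deg p\le k,\ p(0)=1}\left(\frac{\|p(\mathsf T_{h,\mu,\nu})r_0\|_s}{\|r_0\|_s}\right)^{1/k}.
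$$

The rate $\widetilde\Theta_k$ is defined in the same way with the Euclidean norm of coefficient vectors. Convergence is *$h$-independently super-linear* if $\sup_h\Theta_k\to0$ as $k\to\infty$. We write $\sigma_j$ for singular values in decreasing order and $\overline\sigma_k$ for the mean of the first $k$.

**Proposition 1 (Corrected upper bound).** *Let Assumption 1 hold and let $\mu=\nu=0$. Set $\mathsf D_h:=\Pi_h\mathsf C(\mathsf I-\mathsf Q_h)\mathsf A|_{X_h}$. Then $\mathsf T_h=\mathsf I+\Pi_h\mathsf K-\mathsf D_h$ and, for $1\le k\le N$,*

$$
\Theta_k\le\frac1{\gamma_{\mathsf A}\gamma_{\mathsf C}}\left(\frac{\overline\sigma_k(\mathsf K)}{\gamma_{\mathsf M}}+\overline\sigma_k(\mathsf D_h)\right).\tag{3}
$$

*Proof.* The identity follows by writing $\mathsf Q_h=\mathsf I-(\mathsf I-\mathsf Q_h)$. Moret's estimate [5], in the form of [1, Proposition 3], reads $\Theta_k\le\|\mathsf T_h^{-1}\|\,\overline\sigma_k(\mathsf T_h-\mathsf I)$. Since $\overline\sigma_k$ is a norm, (3) follows. ∎

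For $\mu=\nu=0$, the bound of [1, Theorem 6] is (3) without its last term. The defect $\mathsf D_h$ is the analogue of the Hankel terms in products of Toeplitz matrices [19].

**Remark 1.** The defect is harmless in two situations.

(a) *Global bases.* Let all four spaces be the span of the first $N$ Laplace eigenfunctions. Then $(\mathsf I-\mathsf Q_h)\mathsf L^{2s}X_h=0$, so $\sigma_j(\mathsf D_h)\lesssim\sigma_j(\mathsf A-\mathsf L^{2s})\to0$.

(b) *Integer $s$.* On the circle, let $s\ge1$ be an integer, let $\mathsf A$ be $(-\partial^2)^s$ plus the mean value, and let $\mathsf C=\mathsf A^{-1}$. Take for $X_h=Y_h$ and $V_h=W_h$ the smoothest splines of degrees $m+2s$ and $m$ on the same uniform knots. Then $V_h=\mathsf AX_h$, and so $\mathsf T_h=\mathsf I$. Exchanging the roles of the operators covers $s\le-1$, and $s=0$ is trivial.

Hence neither locality nor the condition $s\notin\mathbb Z$ can be removed from Theorems 2 and 3.

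## 3. Lattice Symbols

**Assumption 2 (Periodic patch).** The range of some chart contains a closed ball $\overline B\subset\mathbb R^d$ centered at $0$. For each $Z\in\{X,Y,V,W\}$ there is a row $\varphi_Z=(\varphi_{Z,1},\dots,\varphi_{Z,r})$ of compactly supported generators, independent of $h$. They lie in $H^s(\mathbb R^d)$ for $X,Y$ and in $H^{-s}(\mathbb R^d)$ for $V,W$, and they satisfy the following conditions.

(i) For small $h$, the basis functions of $Z_h$ whose supports meet $B$ are exactly the functions $\varphi_{Z,j}(x/h-n)$, $n\in\mathbb Z^d$, whose supports meet $B$.

(ii) There are dual functions $\theta_{Z,j}\in C_c^\infty(\mathbb R^d)$ with $\int\varphi_{Z,i}(x-n)\overline{\theta_{Z,j}(x)}\,dx=\delta_{ij}\delta_{n0}$.

**Remark 2.** Assumption 2 imposes nothing outside $B$, and the generators need not be piecewise polynomial. It holds for Lagrange elements of any fixed degree, and for the scalar dual spaces of [18], under uniform refinement of any triangulation with smooth element maps. Indeed, the refined mesh is a lattice inside each coarse element. Condition (ii) holds because each coefficient is determined by the restriction to a bounded open set, and these restrictions form a finite-dimensional space.

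Let $q(\xi):=|\xi|_0^2$ be the metric at the center of $B$, and write $\xi_\ell:=\xi+2\pi\ell$ for $\ell\in\mathbb Z^d$. For $\xi\notin2\pi\mathbb Z^d$, define the periodic $r\times r$ symbols

$$
\begin{aligned}
\widehat A(\xi)&:=\sum_\ell\big(q^{s}\,\hat\varphi_Y^*\hat\varphi_X\big)(\xi_\ell),&\qquad \widehat N(\xi)&:=\sum_\ell\big(\hat\varphi_Y^*\hat\varphi_V\big)(\xi_\ell),\\
\widehat C(\xi)&:=\sum_\ell\big(q^{-s}\hat\varphi_W^*\hat\varphi_V\big)(\xi_\ell),& \widehat M(\xi)&:=\sum_\ell\big(\hat\varphi_W^*\hat\varphi_X\big)(\xi_\ell).
\end{aligned}\tag{4}
$$

If $\varphi\in H^t(\mathbb R^d)$ has compact support, then $\hat\varphi$ is entire and

$$
\sum_\ell(1+|\ell|)^{2t}\sup_{\zeta\in\mathcal K}|\hat\varphi(\zeta+2\pi\ell)|^2<\infty\qquad\text{for every compact }\mathcal K\subset\mathbb C^d.\tag{5}
$$

This follows from the mean value inequality and Plancherel's theorem for $e^{x\cdot\eta}\varphi$, with $\eta$ in a bounded set. We extend $\hat\varphi^*$ holomorphically as $\hat\varphi(\bar\zeta)^*$.

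By (5), $\widehat M$ and $\widehat N$ are entire. The other two series converge locally uniformly away from the complex zeros of the functions $q(\zeta+2\pi\ell)$. This holds for any choice of branches, because $|q^{\pm s}|=|q|^{\pm s}$. Set

$$
\mathcal O:=\{\xi\in\mathbb R^d\setminus2\pi\mathbb Z^d:\det\widehat M(\xi)\det\widehat N(\xi)\ne0\},\qquad \widehat T:=\widehat M^{-1}\widehat C\,\widehat N^{-1}\widehat A\quad\text{on }\mathcal O .
$$

Lemma 3 will show that $\mathcal O$ is not empty. To study $\widehat T$, we need two elementary facts.

**Lemma 1.** *Let $f$ be a real-analytic map from $\mathbb R^d$ to a finite-dimensional complex vector space. For almost every $\xi$, removing finitely many vectors from $(f(\xi_\ell))_{\ell\in\mathbb Z^d}$ does not change their span.*

*Proof.* Let $n$ be the largest dimension of this span over all $\xi$. We may assume $n\ge1$. Choose a set $S$ of $n$ indices such that the Gram determinant $g(\xi)$ of $(f(\xi_\ell))_{\ell\in S}$ is not identically zero. Since $g$ is real-analytic, almost every $\xi$ satisfies $g(\xi+2\pi j)\neq0$ for all $j\in\mathbb Z^d$. For such $\xi$, every translate of $S$ indexes a basis of the span. Every cofinite set contains a translate of $S$. ∎

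**Lemma 2.** *Let $(z_\ell)$ be an infinite family in a finite-dimensional space $E$ such that every cofinite subfamily spans $E$. If a polynomial $F$ on $E$ vanishes at $\sum_{\ell\in S}z_\ell$ for every finite set $S$, then $F=0$.*

*Proof.* Since $F(0)=0$, a nonzero $F$ has some degree $n\ge1$. Choose pairwise disjoint finite index sets $S_1,\dots,S_n$, each of which spans $E$. For $\ell_i\in S_i$, the $n$-fold difference of $F$ at $0$ with increments $z_{\ell_1},\dots,z_{\ell_n}$ vanishes by hypothesis. This difference equals the constant derivative $F^{(n)}(z_{\ell_1},\dots,z_{\ell_n})$. By multilinearity $F^{(n)}=0$, a contradiction. ∎

**Theorem 1 (The lattice spectrum is not constant).** *Let Assumption 2 hold, and let $U\subset\mathcal O$ be open and nonempty.*

*(i) Suppose that $d\ge2$ and $s\notin\mathbb Z$, or that $d=1$ and $2s\notin\mathbb Z$. Then no $\lambda\ne0$ is an eigenvalue of $\widehat T(\xi)$ for all $\xi\in U$.*

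*(ii) Suppose that $d=1$, $2s$ is odd, $\varphi_Y=\varphi_X$ and $\varphi_W=\varphi_V$. Then $\det\widehat T$ is not constant on $U$.*

*Proof.* Denote by $a_\ell$ and $c_\ell$ the terms of the series $\widehat A(\xi)$ and $\widehat C(\xi)$.

(i) Suppose that such a $\lambda$ exists. For $r\times r$ matrices $a,c$, set

$$
F_\zeta(a,c):=\det\!\Big(\lambda\det\widehat N(\zeta)\,\widehat M(\zeta)-c\,\operatorname{adj}\widehat N(\zeta)\,a\Big).
$$

This is a polynomial in $(a,c)$ whose coefficients are entire in $\zeta$. By assumption, $F_\xi(\widehat A(\xi),\widehat C(\xi))=0$ on $U$. Fix $\xi\in U$ for which the conclusion of Lemma 1 holds with $f=\hat\varphi_Y^*\hat\varphi_X$.

Let $q(\cdot,\cdot)$ be the bilinear form of $q$. Choose $e\in\mathbb R^d$ with $q(\ell,e)\ne0$ for all $\ell\in\mathbb Z^d\setminus\{0\}$. If $d\ge2$, require also that $e$ be parallel to no $\xi_\ell$. Then

$$
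q(\xi_\ell+\tau e)=q(e)(\tau-\tau_\ell)(\tau-\bar\tau_\ell),\qquad \operatorname{Re}\tau_\ell=-\frac{q(\xi_\ell,e)}{q(e)},\qquad|\tau_\ell|^2=\frac{q(\xi_\ell)}{q(e)} .
$$

The roots are nonzero and have no finite accumulation point. Roots with different indices have different real parts. They are simple if $d\ge2$ and double if $d=1$.

The function $\tau\mapsto F_{\xi+\tau e}\big(\widehat A(\xi+\tau e),\widehat C(\xi+\tau e)\big)$ is holomorphic near $0$ and vanishes for small real $\tau$. Hence all its analytic continuations vanish. By (5), the series can be continued term by term along any path that avoids the roots.

Given a finite set $S\subset\mathbb Z^d$, take a loop based at $0$ with winding number one about $\tau_\ell$ for $\ell\in S$, and zero about all other roots. Along this loop, $a_\ell$ is multiplied by $\omega$ and $c_\ell$ by $\omega^{-1}$ for $\ell\in S$, and the other terms return to their initial values. Here $\omega=e^{2\pi is}$ if $d\ge2$ and $\omega=e^{4\pi is}$ if $d=1$. In both cases $\omega\ne1$. We obtain

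$$
F_\xi\Big(z^\circ+\sum_{\ell\in S}z_\ell\Big)=0,\qquad z^\circ:=\big(\widehat A(\xi),\widehat C(\xi)\big),\quad z_\ell:=\big((\omega-1)a_\ell,(\omega^{-1}-1)c_\ell\big).
$$

The spaces $\operatorname{span}\{z_\ell:|\ell|\ge R\}$ decrease with $R$, so they equal a fixed space $E$ for $R\ge R_0$. Lemma 2, applied to $(z_\ell)_{|\ell|\ge R_0}$, shows that $F_\xi$ vanishes on $z^\circ+E$.

The first components of the elements of $E$ fill $\operatorname{span}\{a_\ell:|\ell|\ge R_0\}$. By the choice of $\xi$, this space contains every $a_\ell$, and hence contains $\widehat A(\xi)$. Thus $z^\circ+E$ contains a point of the form $(0,c)$. But

$$
F_\xi(0,c)=\big(\lambda\det\widehat N(\xi)\big)^r\det\widehat M(\xi)\ne0,
$$

which is a contradiction.

(ii) Suppose that $\det\widehat A\det\widehat C=\kappa\det\widehat M\det\widehat N$ on $U$ for a constant $\kappa$. By analyticity and periodicity, this identity holds on $(0,2\pi)$ and on $(-2\pi,0)$.

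Since $2s$ is odd, the restrictions of $\widehat A$ and $\widehat C$ to $(0,2\pi)$ extend meromorphically to $\mathbb C$. On $(-2\pi,0)$ these extensions equal $\widehat A-2a_0$ and $\widehat C-2c_0$, because only $\xi_0=\xi$ has changed sign. The extensions satisfy the same identity. Therefore

$$
\det(\widehat A-2a_0)\det(\widehat C-2c_0)=\det\widehat A\,\det\widehat C\qquad\text{on }(-2\pi,0).\tag{6}
$$

Assumption 2(ii) and Poisson summation give $\sum_\ell(\hat\theta_X^*\hat\varphi_X)(\xi_\ell)=I$. Hence the rows $\hat\varphi_X(\xi_\ell)$ span $\mathbb C^r$. By Lemma 1, $\widehat A-a_0$ is positive definite for almost every $\xi$. Moreover, $a_0$ is positive semidefinite of rank one for almost every $\xi$. At such points $\vartheta:=\operatorname{tr}(\widehat A^{-1}a_0)$ lies in $(0,1)$, and

$$
|\det(\widehat A-2a_0)|=|1-2\vartheta|\det\widehat A<\det\widehat A .
$$

The same holds for $\widehat C$, which contradicts (6). ∎

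## 4. Iterative Solvers Performance: Lower Bounds

### 4.1. Wave packets

We now transfer the spectrum of $\widehat T$ to $\mathsf T_h$. Fix $b>0$ and a real $\chi\in C_c^\infty(B)$ with $\chi=1$ on $|x|\le2b$. Let $\alpha(\xi)=\sum_n\alpha_ne^{-in\cdot\xi}$ be a smooth periodic function with values in $\mathbb C^r$. We normalize the measure on the torus so that $\|\alpha\|_{L^2}^2=\sum_n|\alpha_n|^2$. Define

$$
u[\alpha]:=h^{s-d/2}\sum_{|hn|\le b}\varphi_X(x/h-n)\,\alpha_n\in X_h,\qquad G_\alpha(u):=h^{d/2-s}\sum_{|hn|\le b}\alpha_n^*u_n ,
$$

where $u_n\in\mathbb C^r$ are the coefficients of $u\in X_h$ on the patch. In this section, $\|u\|_*$ denotes either $\|u\|_s$ or the scaled Euclidean norm $h^{d/2-s}|\mathbf u|$ of the full coefficient vector.

**Lemma 3 (Localization).** *Under Assumptions 1 and 2, the set $\mathcal O$ is not empty. For each compact $\mathcal K\subset\mathcal O$ there is an integer $L$ such that, for small $h$ and all $\alpha,\alpha'$ supported in $\mathcal K+2\pi\mathbb Z^d$:*

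*(i) $\|u[\alpha]\|_*\lesssim\|\alpha\|_{L^2}+h\|\alpha\|_{C^L}$, and $|G_\alpha(u)|\lesssim(\|\alpha\|_{L^2}+h\|\alpha\|_{C^L})\|u\|_*$ for all $u\in X_h$;*

*(ii) $|G_\alpha(u[\alpha'])-(\alpha',\alpha)_{L^2}|\lesssim h\|\alpha\|_{C^L}\|\alpha'\|_{L^2}$;*

*(iii) $\|\mathsf T_hu[\alpha]-u[\widehat T\alpha]\|_s\lesssim h\|\alpha\|_{C^L}$.*

*Proof.* Fix a small $\delta_0>0$. Let $\mathcal S^t$ consist of those $f$ such that $x^\beta f\in H^t(\mathbb R^d)$ for all multi-indices $\beta$ and $\hat f=0$ on $|\xi|<\delta_0$. For $f\in\mathcal S^t$, put $f_h:=h^{t-d/2}f(\cdot/h)$. We write $O(h^j)$ for a term bounded by $h^j$ times a fixed finite combination of the norms $\|x^\beta f\|_{H^t}$.

On the support of $\hat f$, the weights $1+|\xi|/h$ and $(1+|\xi|)/h$ are comparable. Also, $x_if_h=h(x_if)_h$. Hence

$$
\|f_h\|_{H^t}\lesssim\|f\|_{H^t},\qquad\|f_h\|_{H^{t-1}}+\|x_if_h\|_{H^t}=O(h),\qquad\|\psi f_h\|_{H^t}=O(h^j).\tag{7}
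$$

The last estimate follows from Taylor's formula whenever $\psi$ is bounded with all its derivatives and vanishes to order $j$ at $0$.

*Step 1: norms.* Let $\alpha$ vanish on $|\xi|<\delta_0$, and set $f^{X,\alpha}:=\sum_n\varphi_X(\cdot-n)\alpha_n$. Its Fourier transform is $\hat\varphi_X\alpha$. Thus $f^{X,\alpha}\in\mathcal S^s$, and each of its weighted norms is bounded by some $C^L$ norm of $\alpha$. By (5), $\|f^{X,\alpha}\|_{H^s}\lesssim\|\alpha\|_{L^2}$.

We have $|\alpha_n|\lesssim(1+|n|)^{-L}\|\alpha\|_{C^L}$, while the norm of each scaled generator is bounded by a fixed power of $1/h$. For large $L$, therefore,

$$
\|u[\alpha]-\chi f^{X,\alpha}_h\|_s\lesssim h\|\alpha\|_{C^L}.\tag{8}
$$

Together with (7), this bounds $\|u[\alpha]\|_s$. Next, $G_\alpha(u)=\int u\,\bar w\,dx$ with $w=h^{-s-d/2}\sum_{|hn|\le b}\theta_X(x/h-n)\alpha_n$. The same argument bounds $w$ in $H^{-s}$. This proves (i) for the Sobolev norm. The Euclidean case of (i), and (ii), follow from Parseval's identity and the decay of $\alpha_n$.

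The same statements hold for the packets $v[\alpha]\in V_h$, defined with $\varphi_V$ and $-s$ in place of $\varphi_X$ and $s$.

*Step 2: freezing the symbol.* Let $\sigma(\xi)$ be smooth and equal to $q(\xi)^s$ for $|\xi|\ge1$. Taylor's formula in $x$ for the principal symbol gives

$$
\mathsf A\chi=\chi\,\sigma(D)+\sum_{i=1}^d\mathsf R_i\,x_i+\mathsf R_0 ,
$$

with bounded operators $\mathsf R_i:H^s(\mathbb R^d)\to H^{-s}$ for $i\ge1$ and $\mathsf R_0:H^{s-1}(\mathbb R^d)\to H^{-s}$. The multiplier $q(D)^s$ maps $\mathcal S^s$ continuously to $\mathcal S^{-s}$. By (7) and homogeneity, for $f\in\mathcal S^s$ and $h\le\delta_0$,

$$
\mathsf A(\chi f_h)=\chi\,(q(D)^sf)_h+O(h)\qquad\text{in }H^{-s}.\tag{9}
$$

*Step 3: the projection.* Let $g\in\mathcal S^{-s}$ be orthogonal to all integer translates of $\varphi_Y$. We claim that

$$
\|\mathsf Q_h(\chi g_h)\|_{-s}=O(h).\tag{10}
$$

Let $J(x)\,dx$ be the Riemannian measure. By (7), we may replace $\chi$ with $\chi J(0)/J$. For $y\in Y_h$, the orthogonality gives

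$$
\Big\langle\frac{\chi g_h}{J},y\Big\rangle=\sum_{n,i}\overline{y_{n,i}}\int(\chi-1)\,g_h\,\overline{\varphi_{Y,i}(x/h-n)}\,dx .
$$

The sum runs over the basis functions that meet $\operatorname{supp}\chi$, whose number is $\lesssim h^{-d}$. The dual functions bound $|y_{n,i}|$ by $\|y\|_s$ times a fixed power of $1/h$. By (7), $(\chi-1)g_h=O(h^j)$ for every $j$. Hence the sum is $O(h)\|y\|_s$, and the inf-sup condition for $\mathsf n$ yields (10).

*Step 4: the set $\mathcal O$.* Suppose that $\det\widehat N\equiv0$. Take a small ball away from $2\pi\mathbb Z^d$ on which $\widehat N$ has constant rank. There is a smooth periodic $\alpha\ne0$, supported in the translates of this ball, with $\widehat N\alpha=0$. Then $f^{V,\alpha}$ is orthogonal to all translates of $\varphi_Y$. By (8) and (10), $v[\alpha]=\mathsf Q_hv[\alpha]\to0$. This contradicts (i) and (ii) for $V_h$.

The same argument applies to $\widehat M$. Both determinants are analytic, so $\mathcal O$ is dense.

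*Step 5: proof of (iii).* Put $\tilde\alpha:=\widehat N^{-1}\widehat A\alpha$ and $g:=q(D)^sf^{X,\alpha}-f^{V,\tilde\alpha}$. Then

$$
\sum_\ell(\hat\varphi_Y^*\hat g)(\xi_\ell)=\widehat A\alpha-\widehat N\tilde\alpha=0,
$$

so Step 3 applies to $g$. By (8), (9) and (10),

$$
\|\mathsf Q_h\mathsf Au[\alpha]-v[\tilde\alpha]\|_{-s}\lesssim h\|\alpha\|_{C^L}.
$$

The same argument for $\mathsf C$ and $\Pi_h$ gives $\|\Pi_h\mathsf Cv[\tilde\alpha]-u[\widehat M^{-1}\widehat C\tilde\alpha]\|_s\lesssim h\|\alpha\|_{C^L}$. These two estimates prove (iii). ∎

### 4.2. Linear lower bounds for GMRES

**Theorem 2 (No $h$-independent super-linear convergence).** *Let Assumptions 1 and 2 hold with $s\notin\mathbb Z$. If $d=1$ and $2s$ is odd, assume also that $\varphi_Y=\varphi_X$ and $\varphi_W=\varphi_V$. Then there are constants $\rho,c>0$, independent of $k$, $h$ and the perturbations, such that*

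$$
\Theta_k\ge\rho\quad\text{and}\quad\widetilde\Theta_k\ge\rho\qquad\text{whenever}\qquad1\le k\le c\log\frac1{h+\mu+\nu}.
$$

*In particular, if $\mu,\nu\to0$ as $h\to0$, then $\liminf_{h\to0}\min(\Theta_k,\widetilde\Theta_k)\ge\rho$ for every $k$.*

*Proof.* Choose a small closed ball $\mathcal K\subset\mathcal O$ on which the number of distinct eigenvalues of $\widehat T$ is maximal. On this ball the eigenvalues are real-analytic functions with constant multiplicities. Take $L$ from Lemma 3, and set

$$
\varepsilon:=h^{1/(L+1+d/2)},\qquad\eta:=\varepsilon+\mu+\nu,\qquad \mathsf T:=\mathsf T_{h,\mu,\nu}.
$$

*Step 1: approximate eigenvectors.* Let $\xi^0,\dots,\xi^k$ be the centers of disjoint balls of radius $\varepsilon$ in $\mathcal K$. Let $\widehat T(\xi^j)e_j=\lambda_je_j$ with $|e_j|=1$. Define $\alpha^j$ as the periodization of $\varepsilon^{-d/2}\psi((\xi-\xi^j)/\varepsilon)e_j$, where $\psi$ is a fixed bump function in the unit ball, normalized so that $\|\alpha^j\|_{L^2}=1$.

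The functions $\alpha^j$ are orthonormal. They satisfy $h\|\alpha^j\|_{C^L}\lesssim\varepsilon$ and $\|(\widehat T-\lambda_j)\alpha^j\|_{L^2}\lesssim\varepsilon$. Set $u^j:=u[\alpha^j]$ and $G_j:=G_{\alpha^j}$. Lemma 3 and (2) give, for both choices of $\|\cdot\|_*$ and uniformly in $k$,

$$
\|u^j\|_*\lesssim1,\qquad|G_j(u)|\lesssim\|u\|_*,\qquad|G_i(u^j)-\delta_{ij}|\lesssim\eta,\qquad\|(\mathsf T-\lambda_j)u^j\|_s\lesssim\eta.\tag{11}
$$

*Step 2: choice of eigenvalues.* Apply (11) with $k=0$ and $\mu=\nu=0$, and let $h\to0$. Since $\mathsf T_h^{-1}$ is uniformly bounded, $\widehat T$ has no zero eigenvalue in the interior of $\mathcal K$. By Theorem 1, one of its eigenvalues $\lambda(\xi)$ is therefore not constant. Hence there are $c_0>0$ and a segment $\xi(\tau)$, $0\le\tau\le1$, interior to $\mathcal K$, such that

$$
|\lambda(\xi(\tau))-\lambda(\xi(\tau'))|\ge c_0|\tau-\tau'| .
$$

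Take $\xi^j:=\xi(j/k)$ and $\lambda_j:=\lambda(\xi^j)$. Step 1 applies as soon as $k\varepsilon$ is small enough. Moreover,

$$
\prod_{i\ne j}|\lambda_j-\lambda_i|\ge\Big(\frac{c_0}k\Big)^kj!\,(k-j)!\ge\Big(\frac{c_0}{2\mathrm e}\Big)^k .
$$

Let $p(z)=\sum_{n\le k}p_nz^n$ with $p(0)=1$, and put $M_p:=\max_j|p(\lambda_j)|$. Lagrange interpolation gives a constant $C_1$ such that

$$
1\le\sum_n|p_n|\le C_1^kM_p.\tag{12}
$$

*Step 3: the residual.* Let $R\ge1$ be a uniform bound for $\|\mathsf T\|$ and $|\lambda_j|$. By (11), $\|(\mathsf T^n-\lambda_j^n)u^j\|_s\lesssim nR^{n-1}\eta$. Set $r_0:=\sum_ju^j$. Then (11) and (12) give a constant $C_2$ such that

$$
|G_i(p(\mathsf T)r_0)-p(\lambda_i)|\le C_2^k\,\eta\,M_p,\qquad 0\le i\le k .
$$

For $c$ small enough, the restriction $1\le k\le c\log\frac1{h+\mu+\nu}$ ensures that $h$ and $k\varepsilon$ are as small as required and that $C_2^k\eta\le\frac12$. Choosing $i$ with $|p(\lambda_i)|=M_p$, we obtain

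$$
\|p(\mathsf T)r_0\|_*\gtrsim M_p\ge C_1^{-k},\qquad\|r_0\|_*\lesssim k+1 .
$$

The vector $r_0$ does not depend on $p$. Taking $k$-th roots proves both bounds. ∎

**Remark 3.** The lower bound applies to every method with residuals of the form $p(\mathsf T)r_0$, including restarted GMRES. For $\mu=\nu=0$, reducing the residual by a fixed power of $h$ thus takes at least a constant times $\log(1/h)$ steps in the worst case. An algebraic decay of $\Theta_k$, as stated in [1, Theorem 6], would give $O(\log(1/h)/\log\log(1/h))$ steps.

**Remark 4.** Our initial residuals oscillate on the scale of the mesh. For fixed data and fixed $k$, discrete iterates can converge to the continuous ones as $h\to0$ (cf. [3]). A super-linear phase observed for smooth data is therefore compatible with Theorem 2.

## 5. Unstructured Meshes

Without a periodic patch there is no lattice symbol. We can still show that the defect is large on nearly all of $X_h$.

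**Assumption 3 (Local spaces).** We have $Y_h=X_h$ and $W_h=V_h$. There are constants $n_0$, $C_I$ and $\kappa>0$, independent of $h$, such that:

(i) the restrictions of $X_h$ and of $V_h$ to any geodesic ball $B(x,h)$ each have dimension at most $n_0$;

(ii) $\|u\|_{s+\kappa}\le C_Ih^{-\kappa}\|u\|_s$ for all $u\in X_h$.

These are standard properties of boundary elements of fixed degree on shape-regular quasi-uniform meshes, where $N$ is comparable to $h^{-d}$.

**Theorem 3 (No cluster at the identity).** *Let Assumptions 1 and 3 hold with $s\notin\mathbb Z$. For every $\eta>0$ there are $\delta,h_0>0$ with the following property. If $h\le h_0$ and $\mu+\nu\le\delta$, then at most $\eta h^{-d}$ singular values of $\mathsf T_{h,\mu,\nu}-\mathsf I$, taken in the $H^s$ norm, are smaller than $\delta$.*

By contrast, for a uniformly compact perturbation of the identity, all but a bounded number of these singular values would be smaller than $\delta$.

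The proof needs a density lemma. Let $\mathcal H$ be the real space $L^2((0,\infty),c_dt^{d-1}dt)$, where $c_d:=|S^{d-1}|/(2\pi)^d$. Fix an integer $m>|s|$, and let $\mathcal F$ consist of the functions

$$
f(t)=t^{2m}\int\psi(\tau)\cos(\tau t)\,d\tau,\qquad\psi\in C_c^\infty((-1,1);\mathbb R).
$$

**Lemma 4.** *If $s\notin\mathbb Z$, the functions $t^{-s}f+t^sg$ with $f,g\in\mathcal F$ are dense in $\mathcal H$.*

*Proof.* By symmetry, assume $s>0$. Let $w\in\mathcal H$ be orthogonal to all these functions. Let $U$ be the Fourier transform of the even function $|t|^{2m+d-1-s}w(|t|)$. Then $U\in H^{-L}(\mathbb R)$ for some $L$. Orthogonality means that $U$ and $(-\Delta)^sU$ both vanish on $(-1,1)$.

The antilocality theorem [15, Theorem 1.2] states the following. If $0<\vartheta<1$, $U_1\in H^{-L'}$ for some $L'$, and both $U_1$ and $(-\Delta)^\vartheta U_1$ vanish on a nonempty open set, then $U_1=0$. We apply it with $U_1=(-\Delta)^{\lfloor s\rfloor}U$ and $\vartheta=s-\lfloor s\rfloor$, and obtain $w=0$. ∎

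*Proof of Theorem 3.* *Step 1: reduction.* Let $\mathsf T_h^0:=\Pi_h\mathsf L^{-2s}\mathsf Q_h\mathsf L^{2s}$. The differences $\mathsf A-\mathsf L^{2s}$ and $\mathsf C-\mathsf L^{-2s}$ are compact between the energy spaces. Hence $\mathsf T_h-\mathsf T_h^0$ is the sum of an operator of arbitrarily small norm and one whose rank is bounded independently of $h$.

In view of (2), it suffices to find $\delta_1>0$ such that, for small $h$, every subspace $E\subset X_h$ on which $\|(\mathsf T_h^0-\mathsf I)u\|_s\le\delta_1\|u\|_s$ has dimension at most $\frac12\eta h^{-d}$.

For $u\in E$, put $v:=\mathsf Q_h\mathsf L^{2s}u$, $z:=\mathsf L^su$ and $z':=\mathsf L^{-s}v$. The definitions of the projections give $\langle v,u\rangle=\|u\|_s^2$ and $\langle\mathsf T_h^0u,v\rangle=\|v\|_{-s}^2$. Therefore

$$
\|z-z'\|_{L^2}^2=\|v\|_{-s}^2-\|u\|_s^2=\langle(\mathsf T_h^0-\mathsf I)u,v\rangle\le\delta_1\gamma_{\mathsf N}^{-1}\|z\|_{L^2}^2.\tag{13}
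$$

*Step 2: a trace inequality.* For a real, bounded, piecewise continuous and rapidly decreasing function $\phi$, set $e_x^\phi:=h^{d/2}\phi(h\mathsf L)\delta_x$. The local Weyl law [16] states that the kernel of $\mathbf 1_{[0,\lambda]}(\mathsf L)$ on the diagonal is $(c_d/d+o(1))\lambda^d$, uniformly on $\Gamma$. Consequently,

$$
\|e_x^\phi\|_{L^2}\to\|\phi\|_{\mathcal H}\qquad\text{as }h\to0,\text{ uniformly in }x.\tag{14}
$$

Fix $R$ with $C_IR^{-\kappa}\le\frac12$. Split $(0,R]$ into $n_1$ intervals whose indicator functions $\phi_j$ all have squared norm $\beta:=c_dR^d/(dn_1)$. Assumption 3(ii) gives

$$
\sum_j\|\phi_j(h\mathsf L)z\|_{L^2}^2\ge\tfrac34\|z\|_{L^2}^2\qquad\text{for }z\in\mathsf L^sX_h .
$$

Let $P$ be the $L^2$-orthogonal projection onto $\mathsf L^sE$. Summing over an orthonormal basis of this space, we get

$$
\tfrac34h^d\dim E\le\int_\Gamma\sum_j\|Pe_x^{\phi_j}\|_{L^2}^2\,dx.\tag{15}
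$$

*Step 3: locality.* Given $\varepsilon>0$, Lemma 4 provides $f_j,g_j\in\mathcal F$ such that $\phi_j':=\phi_j-t^{-s}f_j-t^sg_j$ satisfies $\|\phi_j'\|_{\mathcal H}<\varepsilon$. By the finite propagation speed of $\cos(\tau\mathsf L)$, the smooth kernels of $f_j(h\mathsf L)$ and $g_j(h\mathsf L)$ are supported at distance less than $h$ from the diagonal (cf. [17]).

Fix $x\in\Gamma$. The elements $z\in\mathsf L^sE$ for which both $u$ and $v$ vanish on $B(x,h)$ form a subspace $E_x$ of codimension at most $2n_0$. For $z\in E_x$,

$$
\langle z,e_x^{t^{-s}f_j}\rangle=h^{d/2-s}(f_j(h\mathsf L)u)(x)=0,\qquad\langle z',e_x^{t^sg_j}\rangle=h^{d/2+s}(g_j(h\mathsf L)v)(x)=0 .
$$

It follows that

$$
\langle z,e_x^{\phi_j}\rangle=\langle z,e_x^{\phi_j'}\rangle+\langle z-z',e_x^{t^sg_j}\rangle .
$$

By (13) and (14), the modulus of this expression is at most $2\varepsilon\|z\|_{L^2}$ once $\delta_1$ and $h$ are small, uniformly in $x$. Thus $E_x$ contributes at most $4n_1\varepsilon^2$ to the integrand of (15).

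The vectors $e_x^{\phi_j}$ are mutually orthogonal, with squared norms at most $2\beta$ for small $h$. By Bessel's inequality, the orthogonal complement of $E_x$ in $\mathsf L^sE$ contributes at most $4n_0\beta$. Hence

$$
\tfrac34h^d\dim E\le4|\Gamma|\,(n_0\beta+n_1\varepsilon^2).
$$

We conclude by choosing first $n_1$ large, then $\varepsilon$ small, and finally $\delta_1$ and $h_0$. ∎

## 6. Elliptic Case on Curves

Let $\Gamma$ be a smooth closed curve and $s=-\frac12$. Take a mesh that is uniform in arc length. Let $X_h=Y_h$ be the smoothest splines of degree $m\ge0$ on this mesh. Let $V_h=W_h$ be the smoothest splines of degree $m+1$ with knots at the midpoints. For $m=0$, this is the usual dual-mesh Calderón preconditioner [2]. With $\zeta(\cdot,\cdot)$ the Hurwitz zeta function, set

$$
R(n):=\frac{\zeta(n,3/4)}{\zeta(n,1/4)}=\frac{3^{-n}+7^{-n}+11^{-n}+\cdots}{1+5^{-n}+9^{-n}+\cdots},\qquad\rho_m:=R(2m+3).
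$$

**Theorem 4 (Exact asymptotic rate).** *In this setting, let $\mathsf A$ and $\mathsf C$ satisfy Assumption 1(i) and be self-adjoint and positive definite, and let $\mu=\nu=0$. Then*

$$
\lim_{k\to\infty}\ \liminf_{h\to0}\Theta_k=\lim_{k\to\infty}\ \sup_h\Theta_k=\rho_m .
$$

*The same holds for the worst-case rate of the conjugate gradient method in the energy norm. In particular,*

$$
\rho_0=\frac{28\zeta(3)-\pi^3}{28\zeta(3)+\pi^3}=0.0410\ldots,\qquad\rho_m\sim3^{-2m-3}\quad\text{as }m\to\infty .
$$

*Proof.* After rescaling, we may assume $\Gamma=\mathbb R/2\pi\mathbb Z$ and $h=2\pi/N$.

*Step 1: model operators.* Let $\mathsf A^0$ be the Fourier multiplier $1/\max(|j|,1)$, and let $\mathsf C^0$ be its inverse. The B-splines of the two spaces have the same centers. The centered B-spline of degree $m$ has Fourier transform $(\sin(\xi/2)/(\xi/2))^{m+1}$.

The discrete Fourier transform diagonalizes all four forms. Write $n:=2m+3$, and $S:=\pi^{-1}\sin\pi x$ for $x=j/N\in(0,1)$. Up to a common factor, the $j$-th diagonal entries of $\mathsf a^0$, of $\mathsf c^0$ and of the pairing are, respectively,

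$$
\frac{S^{n-1}}N\sum_{\ell\in\mathbb Z}|x+\ell|^{-n},\qquad NS^{n+1}\sum_{\ell\in\mathbb Z}|x+\ell|^{-n},\qquad S^n\sum_{\ell\in\mathbb Z}\frac{(-1)^\ell}{(x+\ell)^{n}} .
$$

Put $b_\ell(x):=(\ell+x)^{-n}+(\ell+1-x)^{-n}$ for $\ell\ge0$. The eigenvalues of the model matrix are then $1$, for $j=0$, and the numbers $\lambda(j/N)$, where

$$
\lambda(x)=\left(\frac{1+\varrho(x)}{1-\varrho(x)}\right)^2,\qquad\varrho(x):=\frac{\sum_{\ell\text{ odd}}b_\ell(x)}{\sum_{\ell\text{ even}}b_\ell(x)} .
$$

For $|y|<\frac12$, the binomial series gives

$$
b_\ell(\tfrac12+y)=2\sum_{i\ge0}\binom{n+2i-1}{2i}y^{2i}(\ell+\tfrac12)^{-n-2i}.
$$

Hence $\varrho(x)$ is a weighted mean of the numbers $R(n+2i)$, $i\ge0$. These decrease with $i$: at each step the series $3^{-n}+7^{-n}+\cdots$ shrinks by a factor of at least $9$, while $1+5^{-n}+\cdots$ stays in $[1,2]$.

Thus $\varrho(x)\le\varrho(\frac12)=\rho_m$. Also $\varrho(x)\to0$ at both endpoints. So $\lambda$ extends continuously to $[0,1]$, with range

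$$
\Sigma:=\Big[1,\Big(\frac{1+\rho_m}{1-\rho_m}\Big)^2\Big].
$$

In the model energy norms, the pairing has inf-sup constant at least $(\max\Sigma)^{-1/2}$. Hence Assumption 1(ii) holds.

*Step 2: general operators.* The operator $\mathsf T_h$ is self-adjoint for the inner product $\mathsf a$. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues, and let $\lambda_j^0$ be those of the model, in the same order. The numbers $\lambda_j^{-1/2}$ are the singular values of the pairing between $(X_h,\mathsf a)$ and $(V_h,\mathsf c)$.

Fix $\varepsilon\in(0,1)$. The differences $\mathsf A-\mathsf A^0$ and $\mathsf C-\mathsf C^0$ are compact. Hence the ratios of quadratic forms $\mathsf a/\mathsf a^0$ and $\mathsf c/\mathsf c^0$ lie in $[1-\varepsilon,1+\varepsilon]$ on subspaces of codimension at most $n_\varepsilon$, independently of $h$. Interlacing of singular values gives

$$
(1-\varepsilon)^2\lambda^0_{j-2n_\varepsilon}\le\lambda_j\le(1+\varepsilon)^2\lambda^0_{j+2n_\varepsilon},\qquad2n_\varepsilon<j\le N-2n_\varepsilon.\tag{16}
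$$

*Step 3: upper bound.* By (16), all but $4n_\varepsilon$ eigenvalues lie in $[(1-\varepsilon)^2,(1+\varepsilon)^2\max\Sigma]$. The others stay in a fixed compact subset of $(0,\infty)$. We annihilate them with linear factors and use a Chebyshev polynomial on the interval. The Chebyshev convergence factor of $\Sigma$ is $\rho_m$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\limsup_k\sup_h\Theta_k\le\rho_m$.

*Step 4: lower bound.* The gaps between consecutive model eigenvalues tend to zero. By (16), every point of $\Sigma$ is therefore a limit of eigenvalues of $\mathsf T_h$.

Fix $k$, and choose $k+1$ eigenvalues that converge to the Chebyshev extremal points of $\Sigma$. Let $r_0$ be the sum of corresponding $\mathsf a$-orthonormal eigenvectors. On $k+1$ distinct nodes,

$$
\min_{\deg p\le k,\ p(0)=1}\ \max_{\text{nodes}}|p|=\Big(\sum_j|L_j(0)|\Big)^{-1},
$$

where $L_j$ are the Lagrange polynomials. This quantity is continuous in the nodes. At the Chebyshev points it equals $2\rho_m^k/(1+\rho_m^{2k})\ge\rho_m^k$. Hence $\liminf_{h\to0}\Theta_k^k\gtrsim\rho_m^k/\sqrt{k+1}$, with a constant independent of $k$.

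The conjugate gradient method solves the same polynomial problem in the $\mathsf a$-norm, which is equivalent to $\|\cdot\|_s$. Finally, the value of $\rho_0$ follows from $\sum_{j\ge0}(2j+1)^{-3}=\frac78\zeta(3)$ and $\sum_{j\ge0}(-1)^j(2j+1)^{-3}=\pi^3/32$. ∎

**Remark 5.** Step 1 gives an explicit counterexample to [1, Theorem 6]. For the model operators $\mathsf K=0$, so that theorem would give convergence in one step. Yet for $m=0$ and every even $N$, the matrix $\mathbf{PA}$ has the two eigenvalues $1$ and $(28\zeta(3)/\pi^3)^2=1.178\ldots$

## 7. Conclusion

For the operators considered here, compactness of $\mathsf C\mathsf A-\mathsf I$ does not carry over to local discretizations. Under the hypotheses of Theorem 2, one periodic patch rules out $h$-independent super-linear convergence, whatever the generators. The limiting linear rate can still be small, as Theorem 4 shows. This agrees with the good performance of Calderón preconditioners in practice.

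Four cases remain open.

- On meshes without a periodic patch, Theorem 3 excludes clustering at the identity, but we have not proved a lower bound for GMRES.
- Theorem 2 does not cover odd-order operators on curves when the trial and test generators differ.
- For a fixed $\mu>0$, our lower bound covers only the first $c\log(1/\mu)$ steps or fewer.
- The electric field integral equation requires an extension to systems.
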